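# How Much Slack Does Online Distributed Optimal Power Flow Need? A Sharp Regret–Violation Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online distributed DC optimal power flow problem of Chatterjee and Kalaimani, the constraint violation is the net energy exchanged with the slack bus. We ask how much of this energy a network needs in order to learn as fast as a central dispatcher. We attach to each network a number $\Delta$, the value of a semidefinite program. On planar networks it is comparable to the mean distance between generators. If the violation must stay below $V$, we prove that the minimax static regret per unit of capacity is

$$\Theta\big(\sqrt T+\Delta^2/V\big).$$

This holds on every connected network of diameter $D$ whenever $T\ge D^2$ and $V\ge\Delta\sqrt{D/T}$, with constants depending only on a reserve margin. In particular, the centralized regret $O(\sqrt T)$ is attainable with a *cumulative* violation of $O(\Delta^2/\sqrt T)$, which tends to zero. The multipliers are not assumed to be bounded.

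## I. Introduction

When generation costs are uncertain, a dispatch must be chosen before its cost is known. In a large grid, each generator also acts before it hears from distant ones. Chatterjee and Kalaimani [1] model this situation as an online distributed DC optimal power flow (DC-OPF) problem. Assuming that multipliers and angles stay bounded, they obtain $O(\sqrt T)$ static regret and $O(\sqrt T)$ violation. Their regret coefficient per generator grows with the network.

Their violation sums the signed balance errors over all buses and all rounds. The line flows cancel in this sum, and what remains is the net energy that the slack bus has lent or absorbed. A bound on the violation is therefore a size for a battery at the slack bus.

This suggests a question: *what does such a battery buy?* It allows a generator to react to its own costs at once, and to find a counterparty later. We show that a battery whose size vanishes with the horizon removes the network from the regret, and we determine the rate of exchange between the two.

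### A. Related Work

Online gradient descent has $O(\sqrt T)$ regret [2]. Long-term constraints were studied in [3], and Yu and Neely [4] obtained $O(1)$ violation for a single learner with strictly feasible inequalities. Distributed methods for coupled constraints include [5]–[8]. Their violation bounds grow polynomially in $T$. Online storage control with a single controller is treated in [9].

Two results suggest that the network must appear in the regret. If all buses use only information that is $D$ rounds old, they can balance exactly, but a delay of $D$ costs a factor $\sqrt D$ [10]. When all agents must learn a common decision, a factor $\gamma^{-1/4}$ in the spectral gap $\gamma$ is unavoidable in the worst case [11]. We know of no earlier matching bounds relating regret, violation and topology for the problem of [1].

We borrow several ideas:

- Local damping compensates for delay in teleoperation [12], and passivity has been used for delayed distributed optimization [13].
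- One player's prediction error can be cancelled against another's movement [14].
- Dynamic consensus can be made accurate to higher order [15], and averaging weights may be signed [16].
- Our parameter $\Delta$ lies between first-moment versions of the spread constant [17] and of its Euclidean relaxation [18].

### B. Contributions and Outline

1. We give a distributed algorithm with regret $O(1/\eta+\eta T)$ and violation $O(\eta\Delta^2)$ for any step size $\eta\le c/\Delta$ (Theorem 1).
2. We prove a lower bound for every network and every algorithm (Theorem 2). The two bounds match up to constants in the stated range (Corollary 1).
3. We show that centralized regret and vanishing cumulative violation are attainable without knowing the horizon (Corollary 2).

Section II defines $\Delta$, and Section III states the problem. Section IV presents the algorithm, which is analysed in Section V. Section VI gives examples and Section VII concludes. The lemmas are proved in the Appendix.

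## II. Preliminaries

### A. Notations

The positive constants $c,C$, and those implied by $\asymp$, depend only on the margin $\sigma$ of Assumption 2. Projection onto $[0,1]$ is written $\mathbb P$. For a probability vector $\pi$, let $\|v\|_\pi^2=\sum_i\pi_iv_i^2$, and let $J_\pi v$ be the constant vector with value $\sum_i\pi_iv_i$.

On sequences, $(zv)_k=v_{k-1}$ and $\nabla=1-z$. A power series in $z$ acts as a causal filter.

### B. Graph Theory

Let $\mathcal G$ be a connected undirected graph on $[N]$, with hop distance $d$ and diameter $D$. Let $w$ be a probability vector on $[N]$. Define a partial order by

$$(j,s)\preceq(i,t)\iff t-s\ge d(i,j).$$

A *forecast system of length $n$* consists of a vector $\psi$ in a Euclidean space, with $\|\psi\|\le1$, and subspaces $H_{i,t}$ for $i\in[N]$, $t\in[n]$. We require $H_{j,s}\subseteq H_{i,t}$ whenever $(j,s)\preceq(i,t)$. With $\Pi_{i,t}$ the orthogonal projection onto $H_{i,t}$, put

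$$Z_i=\sum_{t=1}^n\Pi_{i,t}\psi,\qquad \Delta_n=\max\sum_{i,j}w_iw_j\|Z_i-Z_j\|,\qquad \Delta=\Delta_D, \tag{1}$$

where the maximum is over all such systems.

One may think of $\psi$ as a piece of news, of $H_{i,t}$ as what bus $i$ knows at time $t$, and of $Z_i$ as its accumulated forecast. We call $\Delta$ the *forecast spread*. Appendix C gives the semidefinite description of forecast systems.

For comparison, let

$$\bar d=\sum_{i,j}w_iw_jd(i,j),\qquad \Delta_{\rm Lip}=\max_f\sum_{i,j}w_iw_j|f_i-f_j|,$$

where $f$ ranges over real 1-Lipschitz functions on $\mathcal G$.

**Lemma 1.**

(a) $\Delta_n$ is nondecreasing in $n$, and $\Delta_n\le\min\{n,\bar d\}$.

(b) $\frac12(1-\max_iw_i)\le\Delta_{\rm Lip}\le\Delta\le C\sqrt{\log N}\,\Delta_{\rm Lip}$.

(c) If a reversible Markov chain on $\mathcal G$ has stationary law $w$ and spectral gap $\gamma$, then $\Delta\le\gamma^{-1/2}$.

(d) If $\mathcal G$ is planar, then $\Delta\asymp\bar d$.

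*Proof:* See Appendix B. □

## III. Problem Formulation

### A. Generation and Load Model

Bus $i$ has capacity $P_i\ge0$ and load $p^l_i$. In round $t$ it chooses $p_{i,t}\in[0,P_i]$ and then observes its cost $f_{i,t}$. Its DC balance error is

$$h_{i,t}=p_{i,t}-p_i^l-\sum_jB_{ij}(\theta_{i,t}-\theta_{j,t}).$$

We work in per-unit terms:

$$P=\sum_iP_i,\qquad w_i=\frac{P_i}P,\qquad m=\frac1P\sum_ip_i^l,\qquad p_{i,t}=P_ix_{i,t},$$

with $x_{i,t}\in[0,1]$. Since $B$ is symmetric, $\sum_ih_{i,t}=P(\sum_iw_ix_{i,t}-m)$ for any angles.

### B. Online Learning under a Slack Budget

Let $L$ bound the marginal costs, and let $\mathcal U=\{u\in[0,1]^N:\sum_iw_iu_i=m\}$ be the set of feasible dispatches. The two metrics of [1], divided by $LP$ and $P$ respectively, are

$$\mathcal R(T)=\max_{u\in\mathcal U}\frac1{LP}\sum_{t\le T}\sum_i\big[f_{i,t}(P_ix_{i,t})-f_{i,t}(P_iu_i)\big],$$

$$\mathcal R^{ec}(T)=\Big|\sum_{t\le T}\Big(\sum_iw_ix_{i,t}-m\Big)\Big|.$$

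Neighbours exchange messages of unrestricted size once per round. Thus $x_{i,t}$ may depend on $f_{j,s}$ only if $s<t$ and $(j,s)\preceq(i,t)$. The graph, the capacities, $m$ and $L$ are known in advance.

Consider all algorithms, possibly randomized, that keep $\mathcal R^{ec}(t)\le V$ for every $t\le T$ and every cost sequence. We write $\mathcal R^*(T,V)$ for the infimum of their worst-case expected regrets.

**Remark 1.** As in [1], there are no line limits, and the violation measures system-wide balance. It does not measure errors in the individual angles, which play no further role.

## IV. Online Distributed Damped Primal-Dual Algorithm

### A. Hub and Units

Prices are formed on a weighted set of buses, the *hub*, on which averaging takes $O(\Delta)$ rounds. Each generator is divided into *units*, and each unit takes its price from one hub bus, its *anchor*.

**Lemma 2.** Let $0<\varepsilon\le1/81$ and $\tau=\lfloor256\Delta/\varepsilon^4\rfloor+1$.

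(a) There are a probability vector $\pi$ and a matrix $M$ on its support, self-adjoint in $L_2(\pi)$, such that

$$\sum_i\min\{w_i,\pi_i\}\ge1-\varepsilon,\qquad M\mathbf 1=\mathbf 1,\qquad \|M-J_\pi\|_\pi\le\tfrac12,$$

and $M_{ij}=0$ whenever $d(i,j)>\tau$.

(b) The weights $w_i$ can be split into units, grouped in classes as follows.

- The *local class* has a unit of weight $\min\{w_i,\pi_i\}$ at each hub bus $i$, anchored at $i$.
- For $n=1,2,4,\dots$, the units of *remote class $n$* lie within distance $n\tau$ of their anchors. Those anchored at $i$ have total weight at most $\mu_n\pi_i$, where

$$\sum_n\mu_n\le9\sqrt\varepsilon,\qquad \sum_nn\mu_n\le3. \tag{2}$$

*Proof:* See Appendix C. □

We call $\mu_n$ the *density* of its class. The local class is given density $1$ and $n=1$.

Let $\omega_j$ be the weight of unit $j$. For vectors indexed by units, put $\langle v,v'\rangle=\sum_j\omega_jv_jv'_j$. The corresponding norm is $\|\cdot\|$, and its restriction to a class $\mathcal C$ is $\|\cdot\|_{\mathcal C}$. A vector $\lambda$ on the hub is read as a vector on units through the anchors. For a class of density $\mu$,

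$$\|\lambda\|_{\mathcal C}\le\sqrt\mu\,\|\lambda\|_\pi,\qquad \sum_{j\in\mathcal C}\omega_j|v_j|\le\sqrt\mu\,\|v\|_{\mathcal C}. \tag{3}$$

All the densities together sum to at most $2$.

### B. Update Rules

Time is divided into blocks of $\tau$ rounds, indexed by $k$. Unit $j$ has output $x_{j,t}\in[0,1]$, with mean $X_{j,k}$ over block $k$. Bus $i$ plays the $\omega$-weighted mean of the outputs of its own units. It passes the gradient $g_{i,t}=f_{i,t}'(p_{i,t})/L$ to all of them.

A unit with parameter $n$ uses the filters

$$A=\frac1n\sum_{l=n}^{2n-1}z^l,\qquad S=1-A.$$

The hub uses

$$F=\chi\big(z\nabla(1-zM)^{-1}\big),\qquad \chi(s)=10s^3-15s^4+6s^5.$$

The constants $\kappa,\varepsilon,\alpha,\beta,\rho_0$ depend only on $\sigma$ and are listed in Appendix A.

---

**Algorithm 1**

**Given:** $\eta>0$ with $\rho:=\eta\tau\le\rho_0$.

**Initialize:** $x_t=m$ for $t\le1$. For $k\le0$, $X_k=y_k=m$ and $\lambda_k=q_k=0$.

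**Iterate** over blocks $k=1,2,\dots$

1. **Dual update.** The hub sets
$$\lambda_k=-\big((\alpha\nabla^{-1}+\beta)Fq\big)_k. \tag{4}$$

2. **Primal update.** A local unit uses $\hat\lambda=\lambda$, and a remote unit uses $\hat\lambda=(1-S^2)\lambda$. In each round $t$ of the block, every unit sets
$$\xi_t=\kappa\rho\,g_t-\hat\lambda_k+\kappa\big(x_t-(AX)_k\big),\qquad x_{t+1}=\mathbb P\Big[x_t-\frac{\xi_t}{n\tau}\Big]. \tag{5}$$

3. **Report.** A local unit is credited with $y_k=X_k$, and a remote unit with
$$y_k=\big((1-S^2)X\big)_k+\frac{16}\kappa(S\lambda)_k. \tag{6}$$
Hub bus $i$ forms $q_{i,k}=\pi_i^{-1}\sum_{j\text{ anchored at }i}\omega_j(y_{j,k}-m)$.

---

The algorithm respects the communication constraint. The coefficient of $z^l$ in (4) vanishes for $l<3$, and is otherwise a polynomial in $M$ of degree at most $l-3$. It therefore needs only $(l-3)\tau$ hops. Also, $1-S^2=2A-A^2$ has a delay of at least $n$ blocks, which is enough for a remote unit and its anchor to exchange $X$ and $\lambda$.

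**Remark 2.** The last term of $\xi_t$ is a damper. It contributes a negative term to the regret, which pays for the staleness of the prices. As for the violation, outputs can drift at rate $\eta$ for about $\Delta$ rounds before the network responds. This suggests the value $\eta\Delta^2$ proved below.

## V. Regret Analysis

### A. Assumptions

**Assumption 1.** Each $f_{i,t}$ is convex and differentiable, with $|f_{i,t}'|\le L$ on $[0,P_i]$.

**Assumption 2.** The loads are time-invariant. For some $\sigma\in(0,\frac12]$, we have $\sigma\le m\le1-\sigma$ and $\max_iw_i\le1-\sigma$.

Time-invariant loads are also assumed in [1]. The margin $\sigma$ takes the place of the boundedness of the iterates assumed there.

### B. General Relations

Define the reported imbalance, its running sum, and the price that an instantaneous central controller would set:

$$I_k=\sum_j\omega_j(y_{j,k}-m),\qquad Q_k=\sum_{l\le k}I_l,\qquad \lambda_k^\circ=-\alpha Q_k-\beta I_k.$$

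**Lemma 3.** There is an absolute constant $C_0\ge1$ such that $\lambda=\lambda^\circ\mathbf 1+\nabla e$, where $e_k=0$ for $k\le0$ and

$$\|e_k\|_\pi\le C_0\beta\max_{l\le k}\|\nabla y_l\|,\qquad \sum_{k\le K}\|e_k\|_\pi^2\le C_0^2\beta^2\sum_{k\le K}\|\nabla y_k\|^2.$$

Moreover,

$$\|\lambda_k-\lambda_{k-1}^\circ\mathbf 1\|_\pi\le\alpha|I_{k-1}|+2C_0\beta\max_{l<k}\|\nabla y_l\|. \tag{7}$$

**Lemma 4.** For every block $k$, every round $t$, and every class $\mathcal C$ of density $\mu$,

$$\|\lambda_k\|_\pi\le2\rho,\qquad \|\nabla y_k\|\le15\rho,\qquad |Q_k|\le\rho/\alpha,$$

$$\|\xi_t\|_{\mathcal C}\le14\rho\sqrt\mu,\qquad \|(SX)_k\|_{\mathcal C}\le28\rho\sqrt\mu,\qquad \Big|\sum_iw_ix_{i,t}-m\Big|\le C\rho.$$

**Lemma 5.** Let $u\in\mathcal U$, and give each unit the coordinate of $u$ at its own bus. For $T=K\tau$, the following hold.

(a) $\displaystyle \kappa\eta\sum_{t\le T}\langle g_t,x_t-u\rangle\le\sum_{k\le K}\langle\lambda_k,y_k-u\rangle-\frac\kappa{512}\sum_{k\le K}\|\nabla y_k\|^2+C(1+\eta^2T)$.

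(b) $\displaystyle \sum_{k\le K}\langle\lambda_k,y_k-u\rangle\le\frac\kappa{512}\sum_{k\le K}\|\nabla y_k\|^2+C$.

*Proofs:* See Appendices D–F. □

### C. Main Results

**Theorem 1.** Let Assumptions 1–2 hold and let $0<\eta\le c/\Delta$. For every $T\ge1$, Algorithm 1 satisfies

$$\mathcal R(T)\le C\Big(\frac1\eta+\eta T\Big),\qquad \mathcal R^{ec}(T)\le C\eta\Delta^2.$$

*Proof:* Lemma 1(b) gives $\Delta\ge\sigma/2$. Hence $\tau\le C\Delta$, and $\rho\le\rho_0$ when $c$ is small.

By convexity, $\mathcal R(T)\le\max_u\sum_t\langle g_t,x_t-u\rangle$. Adding the two parts of Lemma 5 bounds this sum over the complete blocks. An incomplete block adds at most $\tau\le1/\eta$.

At the end of block $k$, the signed violation equals

$$\tau Q_k+\tau\sum_{j\text{ remote}}\omega_j\sum_{l\le k}(X_{j,l}-y_{j,l}).$$

Write $S=\nabla U$, where $U$ has nonnegative coefficients with sum at most $2n$. By (6),

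$$\sum_{l\le k}(X_l-y_l)=\Big(U\big(SX-\tfrac{16}\kappa\lambda\big)\Big)_k.$$

By Lemma 4 and (3), remote class $n$ therefore contributes at most $C\tau\rho\,n\mu_n$. By (2) and the bound on $Q_k$, the total is at most $C\tau\rho$. The last bound of Lemma 4 shows that an incomplete block adds at most $C\tau\rho$. Finally, $\tau\rho=\eta\tau^2\le C\eta\Delta^2$. □

**Theorem 2.** Let Assumptions 1–2 hold. For every $V>0$ and every integer $1\le n\le\sqrt T$,

$$\mathcal R^*(T,V)\ge c\Big(\sqrt T+\min\Big\{\frac{\Delta_n^2}V,\ \Delta_n\sqrt{T/n}\Big\}\Big).$$

*Proof:* We use random linear costs $f_{i,t}(p)=Lg_{i,t}p$. Put $G_i=\sum_tg_{i,t}$ and

$$u_i=m-\sigma\sum_jw_j\operatorname{sign}(G_i-G_j).$$

Then $u\in\mathcal U$ by antisymmetry, and comparison with $u$ gives

$$\mathcal R(T)\ge\sum_{t,i}w_ig_{i,t}(x_{i,t}-m)+\frac\sigma2\sum_{i,j}w_iw_j|G_i-G_j|. \tag{8}$$

First let all $g_{i,t}$ be independent uniform signs. The first sum has mean zero. Khintchine's inequality and $\sum_{i\ne j}w_iw_j\ge\sigma$ then give

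$$\mathcal R^*(T,V)\ge c\sqrt T\ge cn. \tag{9}$$

Next take a forecast system attaining $\Delta_n$, with $\|\psi\|=1$. Let $\zeta$ be a standard Gaussian vector in its space, and set

$$s=\operatorname{sign}(\zeta\cdot\psi),\qquad g_{i,t}=\mathbb E[s\mid\Pi_{i,t}\zeta]\in[-1,1],\qquad t\in[n].$$

Each bus thus pays its own forecast of one common price. Repeat this construction independently on $K\le T/n$ consecutive intervals of length $n$, and use zero costs afterwards.

*The first sum in (8).* Condition on the earlier intervals and on the algorithm's randomness. Since the subspaces are nested, $x_{i,t}$ is a function of $\Pi_{i,t}\zeta$. Hence, over one interval,

$$\mathbb E\sum_{t,i}w_ig_{i,t}(x_{i,t}-m)=\mathbb E\Big[s\sum_t\Big(\sum_iw_ix_{i,t}-m\Big)\Big]\ge-2V.$$

*The second sum in (8).* Let $Y_i$ be the sum of $g_{i,t}$ over one interval, and let $c_1=\mathbb E|\zeta\cdot\psi|>2/3$. Since $(1-\Pi_{i,t})\zeta$ is independent of $g_{i,t}$,

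$$\mathbb E[g_{i,t}\zeta]=\mathbb E[s\,\Pi_{i,t}\zeta]=c_1\Pi_{i,t}\psi.$$

Thus $\mathbb E[Y_i\zeta]=c_1Z_i$, and Cauchy–Schwarz gives $\mathbb E(Y_i-Y_j)^2\ge c_1^2\|Z_i-Z_j\|^2$.

Now $G_i-G_j$ is a sum of $K$ independent centred terms bounded by $2n$. If its variance is $a^2$, its fourth moment is at most $3a^4+4n^2a^2$. Hölder's inequality yields

$$\mathbb E|G_i-G_j|\ge\frac{a^2}{\sqrt{3a^2+4n^2}}\ge\frac{a-n}2,\qquad a\ge c_1\sqrt K\,\|Z_i-Z_j\|.$$

Combining the two estimates,

$$\mathcal R^*(T,V)\ge\frac\sigma6\sqrt K\,\Delta_n-n-2KV.$$

Choose $K=\lfloor\min\{T/n,(\sigma\Delta_n/(24V))^2\}\rfloor$. Using $\sqrt{\lfloor r\rfloor}\ge\sqrt r-1$ and $\Delta_n\le n$, we obtain

$$\mathcal R^*(T,V)\ge\frac\sigma{12}\min\Big\{\Delta_n\sqrt{T/n},\ \frac{\sigma\Delta_n^2}{24V}\Big\}-2n.$$

A convex combination with (9) removes the last term. □

**Corollary 1.** Let $n_*\le D$ be the least $n$ with $\Delta_n\ge\Delta/2$. If $T\ge n_*^2$ and $V\ge\Delta\sqrt{n_*/T}$, then

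$$\mathcal R^*(T,V)\asymp\sqrt T+\frac{\Delta^2}V.$$

*Proof:* The lower bound is Theorem 2 with $n=n_*$. For the upper bound, use Theorem 1 with $\eta=c\min\{T^{-1/2},V/\Delta^2\}$. This step size is admissible because $\Delta\le2n_*\le2\sqrt T$. □

**Corollary 2.** There is a single algorithm such that, for all $T\ge1$,

$$\mathcal R(T)\le C(\sqrt T+D),\qquad \mathcal R^{ec}(T)\le\frac{C\Delta^2}{\sqrt T+D}.$$

*Proof:* In phase $r=0,1,\dots$, run Algorithm 1 afresh for $T_r=2^rD^2$ rounds with $\eta=c/\sqrt{T_r}$. Then let every bus play $m$ for $D$ rounds. During this time all buses learn the signed violation $v$ of the phase, which satisfies $|v|\le CD$. They cancel it by playing $m-v/n$ for $n=\lceil CD/\sigma\rceil$ rounds.

The phase has regret at most $C\sqrt{T_r}$. Its violation never exceeds $C\Delta^2/\sqrt{T_r}$ and ends at zero. Summing the regrets over the phases completes the proof. □

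## VI. Examples

Take equal capacities. The table lists $\Delta$ and the budget $\Delta^2/\sqrt T$, which suffices for regret $O(\sqrt T)$ once $T\ge\Delta^2$.

| Network | Order of $\Delta$ | Sufficient budget |
|---|---|---|
| Path | $N$ | $N^2/\sqrt T$ |
| Square grid | $\sqrt N$ | $N/\sqrt T$ |
| Any planar network | $\bar d$ | $\bar d^{\,2}/\sqrt T$ |
| Hypercube | $\sqrt{\log N}$ | $(\log N)/\sqrt T$ |
| Regular expander | $1$ | $1/\sqrt T$ |

The first three rows follow from Lemma 1(d). The last two follow from parts (b) and (c), with the Hamming weight as test function on the hypercube. They show that neither the diameter nor the mean distance can replace $\Delta$ in general.

When $\Delta\asymp D$, as on paths and grids, the whole curve is determined. Learning from common information that is $D$ rounds old has regret $O(\sqrt{DT})$ with no violation [10]. Together with Theorems 1–2, this gives, for all $T\ge D^2$ and $V>0$,

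$$\mathcal R^*(T,V)\asymp\begin{cases}\sqrt{DT}, & V\le D^{3/2}/\sqrt T,\\ D^2/V, & D^{3/2}/\sqrt T\le V\le D^2/\sqrt T,\\ \sqrt T, & V\ge D^2/\sqrt T.\end{cases}$$

In the middle range, the product of regret and violation has the order of the squared communication delay. On these networks a budget of order $D^2/\sqrt T$ is both necessary and sufficient, for large $D$, to attain the centralized regret.

## VII. Conclusion

A vanishing amount of slack energy lets a distributed power network learn at the centralized rate. Below that amount, regret and violation are inversely proportional throughout the range of Corollary 1, and their product is the squared forecast spread up to constants.

On general networks we have not matched the bounds for budgets below $\Delta\sqrt{n_*/T}$. Our constants are chosen for the proof and are far from practical. The lower bound uses linear costs, so uniformly strongly convex costs may obey a different law. Line limits and time-varying loads are not treated.

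## Appendix

### A. Nomenclature

With $C_0$ from Lemma 3, set

$$\kappa=\frac\sigma{250},\qquad \varepsilon=\Big(\frac{\kappa^2}{420}\Big)^4,\qquad \beta=\frac\kappa{1024\,C_0},\qquad \alpha=\beta^3.$$

Choose $\rho_0\le1$ so that the term $C\rho$ in (14) is at most $\sigma/4$ for $\rho\le\rho_0$.

### B. Proof of Lemma 1

(a) Prepending a round of zero subspaces proves monotonicity. Put $\Sigma_i=\sum_t\Pi_{i,t}$, so that $0\le\Sigma_i\le n$ as operators. For neighbours $i,j$ we have $\Pi_{j,t}\le\Pi_{i,t+1}$. Hence $\Sigma_j\le\Sigma_i+1$, and symmetrically. It follows that $\|Z_i-Z_j\|\le\min\{n,d(i,j)\}$ for all $i,j$.

(b) The indicator of a uniformly random set gives $\Delta_{\rm Lip}\ge\frac12(1-\sum_iw_i^2)$, which implies the first inequality.

Let $f$ be 1-Lipschitz and let $r$ be uniform on $[0,1)$. Then $\lfloor f+r\rfloor$ is 1-Lipschitz and preserves each $|f_i-f_j|$ in expectation. So some optimal $f$ takes values in $\{0,\dots,D\}$. Take $\psi=1\in\mathbb R$, with $H_{i,t}=\mathbb R$ if $t>f_i$ and $H_{i,t}=0$ otherwise. This forecast system has $Z_i=D-f_i$, so $\Delta_{\rm Lip}\le\Delta$.

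For the last inequality, take an optimal system and put $f_i=\zeta\cdot Z_i$, with $\zeta$ standard Gaussian. Then $\mathbb E\sum w_iw_j|f_i-f_j|=c_1\Delta$. The Lipschitz constant of $f$ is a maximum of at most $N^2$ centred Gaussians of variance at most one, so its mean is $O(\sqrt{\log N})$.

(c) If $W$ is the transition matrix, the Poincaré inequality gives

$$\sum_{i,j}w_iw_j\|Z_i-Z_j\|^2\le\gamma^{-1}\sum_{i,j}w_iW_{ij}\|Z_i-Z_j\|^2\le\gamma^{-1}.$$

(d) Rabinovich [19] proved that every planar graph with positive edge lengths has a real 1-Lipschitz function $f$ with $\sum_{i,j}|f_i-f_j|\ge c\sum_{i,j}d(i,j)$, where $c$ is absolute. Attach to each bus many short pendant edges, in number proportional to $w_i$, and pass to the limit. This gives $\Delta_{\rm Lip}\ge c\bar d$. Now apply (a) and (b). □

### C. Proof of Lemma 2

**(a)** If $\tau\ge D$, take $\pi=w$ and $M=J_w$. Otherwise put $\delta=\varepsilon^2/16$, so that $\Delta_\tau\le\Delta<\delta^2\tau$.

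*Step 1: the semidefinite description.* Let $a,b$ range over $[N]\times[\tau]$. Vectors $\psi$ and $(v_a)$ arise from a forecast system, with $v_a=\Pi_a\psi$, if and only if

$$\|\psi\|\le1,\qquad (v_b-\psi)\cdot v_a=0\quad\text{for all }a\preceq b. \tag{10}$$

For sufficiency, take $H_b=\operatorname{span}\{v_a:a\preceq b\}$.

The Gram matrices satisfying (10) form a compact convex set. This set contains a positive definite matrix with $\|\psi\|<1$. Indeed, for orthonormal vectors $o_*,(o_a)$, take a small common multiple of $v_b=\sum_{a\preceq b}o_a$ and $\psi=o_*+\sum_ao_a$.

*Step 2: one measure for all systems.* Put $\bar Z=\sum_iw_iZ_i$. Every system satisfies $\sum_iw_i\|Z_i-\bar Z\|\le\Delta$. By Markov's inequality, it admits a probability vector $\nu\le w/(1-\delta)$ with

$$\sum_i\nu_i\|Z_i-\bar Z\|^2\le\Delta^2/\delta^2.$$

The left side is bilinear in $\nu$ and the Gram matrix. By the minimax theorem, one $\nu$ works for all systems. For this $\nu$, the maximum of $\operatorname{Var}_\nu(Z/\tau)$ subject to (10) is strictly less than $\delta^2$.

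*Step 3: duality.* By strict feasibility, the dual semidefinite program attains this maximum. So there is a matrix $\Gamma$, with $\Gamma_{ba}=0$ unless $a\preceq b$, such that for all real numbers $s$ and $(v_a)$,

$$\operatorname{Var}_\nu(\tilde v)\le\delta^2s^2+(v-s\mathbf 1)^\top\Gamma v,\qquad \tilde v_i=\frac1\tau\sum_tv_{i,t}. \tag{11}$$

Taking $s=0$ shows that $\Gamma_{aa}\ge0$. The coefficient $\delta^2$ has room to spare, and $(v_a-s)v_a\ge-s^2/4$. We may therefore add a small multiple of the identity to $\Gamma$ and assume $\Gamma_{aa}>0$.

*Step 4: an approximate average.* Let $\Omega$ be diagonal, with entry $\nu_i/\tau$ at $(i,t)$. Given $f\in L_2(\nu)$, regarded as constant in $t$, solve

$$\Gamma v=2\delta\,\Omega(f-v),$$

and put $M_0f=\tilde v$. The matrix $\Gamma+2\delta\Omega$ is triangular for $\preceq$ and has positive diagonal. Its inverse is therefore also supported on $\preceq$. Hence $(M_0)_{ij}=0$ when $d(i,j)>\tau$.

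Let $r=\sum_i\nu_i(f_i-\tilde v_i)$, and take $s=r/\delta$ in (11). Since $v_a(f_i-v_a)\le f_i^2/4$,

$$\operatorname{Var}_\nu(\tilde v)\le r^2+\frac\delta2\|f\|_\nu^2-2r^2.$$

But $\operatorname{Var}_\nu(\tilde v)+r^2=\|M_0f-J_\nu f\|_\nu^2$. Thus $\|M_0-J_\nu\|_\nu\le\sqrt\delta=\varepsilon/4$.

*Step 5: exact conservation.* Replace $M_0$ by its self-adjoint part, which preserves both properties. Its top eigenvalue $\vartheta$ is at least $1-\varepsilon/4$, and the others have modulus at most $\varepsilon/4$. Let $\phi$ be a unit top eigenvector with nonnegative mean. From

$$\vartheta(1-J_\nu)\phi=(1-J_\nu)(M_0-J_\nu)\phi$$

we get $\|(1-J_\nu)\phi\|_\nu\le\varepsilon/2$, and hence $\|\phi-\mathbf 1\|_\nu\le3\varepsilon/4$.

Set $\pi_i=\nu_i\phi_i^2$. Its total variation distance from $\nu$ is at most $3\varepsilon/4$, and that of $\nu$ from $w$ is at most $\delta\le\varepsilon/4$. On the support of $\pi$, define

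$$M_{ij}=\frac{(M_0)_{ij}\phi_j}{\vartheta\phi_i}.$$

Multiplication by $\phi$ identifies $M$ isometrically with the compression of $M_0/\vartheta$ to that support. Hence $M$ is self-adjoint, $M\mathbf 1=\mathbf 1$, and $\|M-J_\pi\|_\pi\le\varepsilon/(4\vartheta)\le1/2$.

**(b)** We use the following consequence of $\Delta_{\rm Lip}\le\Delta$. If $f\ge0$ is 1-Lipschitz and vanishes on a set of $w$-weight at least $1/4$, then

$$\sum_iw_if_i\le2\Delta. \tag{12}$$

Write $E^r$ for the $r$-neighbourhood of a set $E$. After forming the local class, assign the remaining weight in stages $n=1,2,4,\dots$. Let $b_n\le\varepsilon$ be the weight left before stage $n$, and put $\mu_n=2b_n$. At that stage, assign as much weight as possible to anchors within distance $n\tau$, subject to the capacities $\mu_n\pi_i$.

By the max-flow min-cut theorem,

$$b_{2n}=\max_E\big[(\text{weight left in }E\text{ before stage }n)-2b_n\pi(E^{n\tau})\big].$$

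Hence $b_{2n}\le w(E_n)$ for some possibly empty set $E_n$ with $\pi(E_n^{n\tau})\le1/2$. The process ends once $n\tau\ge D$.

By (a), $w(E_n^{n\tau})\le3/4$. Apply (12) to $(n\tau-d(\cdot,E_n))_+$. Since $\tau\ge16\Delta$, this gives $w(E_n^{n\tau/2})\le1/(4n)$. These weights sum to at most $1/2$, so (12) also applies to

$$f=\max_n\big(n\tau/2-d(\cdot,E_n)\big)_+\ \ge\ \frac\tau4\sum_nn\mathbf 1_{E_n}.$$

We obtain $\sum_nn\,w(E_n)\le1/2$, and therefore $\sum_nn\mu_n\le2\varepsilon+2\le3$.

Finally, $\mu_n\le\min\{2\varepsilon,3/n\}\le\sqrt{6\varepsilon/n}$. Summing over powers of two gives $\sum_n\mu_n\le9\sqrt\varepsilon$. □

### D. Proof of Lemma 3

On constant vectors,

$$F=\chi(z)=1-\nabla^3(1+3z+6z^2).$$

On their orthogonal complement, $\|M\|_\pi\le1/2$, and every monomial of $\chi$ supplies a factor $\nabla^3$. Hence $F=J_\pi+\nabla^3F_1$, where the operator norms of the coefficients of $F_1$ sum to at most an absolute constant.

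Since $J_\pi q_k=I_k\mathbf 1$, equation (4) gives $\lambda=\lambda^\circ\mathbf 1+\nabla e$ with

$$e=-(\alpha+\beta\nabla)F_1\nabla q.$$

Cauchy–Schwarz gives $\|\nabla q_k\|_\pi\le\sqrt2\|\nabla y_k\|$. As $\alpha\le\beta$, both bounds on $e$ follow from Young's convolution inequality.

These identities hold for any sequence $y$, and $\lambda_k$ does not depend on $y_k$. We may thus evaluate $\lambda_k$ with $y_k$ replaced by $y_{k-1}$. Then $\lambda_k^\circ$ becomes $\lambda_{k-1}^\circ-\alpha I_{k-1}$, which proves (7). □

### E. Proof of Lemma 4

We prove by induction that

$$|\lambda_l^\circ|\le\rho,\qquad \|\nabla y_l\|\le15\rho. \tag{13}$$

The other assertions are obtained along the way. Assume (13) for $l<k$.

*Step 1: prices.* We have $(\alpha+\beta)Q_l=\beta Q_{l-1}-\lambda_l^\circ$. Hence $|Q_l|\le\rho/\alpha$ and $|I_l|\le2\rho/\beta$ for $l<k$. By (7), for $l\le k$,

$$\|\lambda_l-\lambda_{l-1}^\circ\mathbf 1\|_\pi\le(2\beta^2+30C_0\beta)\rho\le\kappa\rho/2.$$

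In particular, $\|\lambda_l\|_\pi\le2\rho$.

*Step 2: outputs.* Fix a class of density $\mu$ and a round $t$ in a block $l\le k$. The quantity $x_t-(AX)_l$ is an average of differences $x_t-x_s$ with $0<t-s<2n\tau$. Its class norm is therefore at most $2\max_{s<t}\|\xi_s\|_{\mathcal C}$. Since $\|\hat\lambda_l\|_{\mathcal C}\le6\rho\sqrt\mu$,

$$\|\xi_t\|_{\mathcal C}\le7\rho\sqrt\mu+2\kappa\max_{s<t}\|\xi_s\|_{\mathcal C}.$$

Induction on $t$ gives $\|\xi_t\|_{\mathcal C}\le14\rho\sqrt\mu$. Consequently,

$$\|(SX)_l\|_{\mathcal C}\le28\rho\sqrt\mu,\qquad \|\nabla X_l\|_{\mathcal C}\le14\rho\sqrt\mu.$$

For a remote class, (6) now gives

$$\|\nabla y_l\|_{\mathcal C}\le(42+128/\kappa)\rho\sqrt\mu\le140\rho\sqrt\mu/\kappa.$$

By (2), the whole remote part of $\nabla y_l$ has norm at most $420\varepsilon^{1/4}\rho/\kappa=\kappa\rho$. Thus $\|\nabla y_k\|\le15\rho$.

The same estimates give $\|x_t-y_{k-1}\|\le C\rho$ for $t$ in blocks $k-1$ and $k$. With the bound on $I_{k-1}$, we get for these rounds

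$$\Big|\sum_j\omega_jx_{j,t}-m\Big|\le C\rho\le\sigma/4. \tag{14}$$

*Step 3: the restoring drift.* For $l\le k$,

$$\nabla\lambda_l^\circ=-\alpha I_{l-1}-(\alpha+\beta)\nabla I_l, \tag{15}$$

so $|\nabla\lambda_l^\circ|\le(2\beta^2+30\beta)\rho\le\kappa\rho/2$. This completes the induction if $|\lambda_{k-1}^\circ|\le\rho/2$.

Suppose instead that $s:=\lambda_{k-1}^\circ\in(\rho/2,\rho]$, so that $k\ge2$. Let $t$ lie in a block $l\in\{k-1,k\}$. Then $\|\lambda_l-s\mathbf 1\|_\pi\le\kappa\rho$. By (5), the norm of $\xi_t+s\mathbf 1$ on the local class is at most $30\kappa\rho$.

The remote units have total weight at most $\varepsilon$. By (14), the local units therefore have spare capacity

$$\sum_{j\text{ local}}\omega_j(1-x_{j,t})\ge\sigma/2.$$

The projection $\mathbb P$ is 1-Lipschitz and satisfies $\mathbb P[x+s/\tau]\ge x+(s/\tau)(1-x)$. Hence

$$\tau\sum_{j\text{ local}}\omega_j(x_{j,t+1}-x_{j,t})\ge(\sigma/4-30\kappa)\rho.$$

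Now $\nabla X_k$ is the mean of $x_t-x_{t-\tau}$ over block $k$. Including the remote part, we get

$$\nabla I_k\ge(\sigma/4-31\kappa)\rho\ge\sigma\rho/8.$$

By (15),

$$-\kappa\rho/2\le\nabla\lambda_k^\circ\le2\beta^2\rho-\beta\sigma\rho/8\le0,$$

so $|\lambda_k^\circ|\le\rho$. The case $s<-\rho/2$ is symmetric, with $x$ in place of $1-x$. □

### F. Proof of Lemma 5

**(a)** Fix a unit with parameter $n$, and put $v=X-u$. Unrestricted sums over $k$ run from $1$ to $K$. For a scalar sequence $a$, define

$$\mathcal D(a)=\frac1n\sum_{l=n}^{2n-1}\sum_k(a_k-a_{k-l})^2\ \ge\ \sum_k(Sa)_k^2.$$

The identity $2a_k(a_k-a_{k-l})=(a_k-a_{k-l})^2+a_k^2-a_{k-l}^2$ gives

$$\sum_kv_k(Sv)_k\ge\tfrac12\mathcal D(v)-n,\qquad \sum_k\lambda_k(S\lambda)_k\ge\tfrac12\mathcal D(\lambda). \tag{16}$$

Nonexpansiveness of the projection in (5) gives

$$\frac1\tau\sum_t\xi_t(x_t-u)\le\frac n2+\frac1{2n\tau^2}\sum_t\xi_t^2.$$

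By Jensen's inequality, the mean of $(x_t-(AX)_k)(x_t-u)$ over block $k$ is at least $(Sv)_kv_k$. With (16), we obtain

$$\kappa\eta\sum_tg_t(x_t-u)\le\sum_k\hat\lambda_kv_k-\frac\kappa2\mathcal D(v)+n+\frac1{2\tau^2}\sum_t\xi_t^2. \tag{17}$$

We claim that

$$\sum_k\hat\lambda_kv_k-\frac\kappa2\mathcal D(v)\le\sum_k\lambda_k(y_k-u)-\frac\kappa{512}\sum_k(\nabla y_k)^2+3\sum_{K-4n<k\le K}|\lambda_k|. \tag{18}$$

For a local unit this is immediate, since $\hat\lambda=\lambda$, $y=X$ and $\mathcal D(v)=\sum_k(\nabla y_k)^2$.

For a remote unit,

$$\sum_k\big[\hat\lambda_kv_k-\lambda_k(y_k-u)\big]=\sum_k\big[\lambda_k(S^2v)_k-v_k(S^2\lambda)_k\big]-\frac{16}\kappa\sum_k\lambda_k(S\lambda)_k. \tag{19}$$

If $b_k=0$ for $k\le0$, summation by parts gives

$$\sum_ka_k(b_k-b_{k-l})=\sum_{K-l<k\le K}a_kb_k-\sum_k(a_k-a_{k-l})b_{k-l}.$$

Average this over $l$, and apply it to $(a,b)=(\lambda,Sv)$ and $(a,b)=(v,S\lambda)$. Since $|v_k|\le1$ and $|(Sv)_k|\le1$, the first sum on the right of (19) is at most

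$$2\sqrt{\mathcal D(v)\mathcal D(\lambda)}+3\sum_{K-4n<k\le K}|\lambda_k|.$$

The square-root term is at most $\frac\kappa4\mathcal D(v)+\frac4\kappa\mathcal D(\lambda)$. In view of (16), claim (18) reduces to

$$\frac\kappa{512}\sum_k(\nabla y_k)^2\le\frac\kappa4\mathcal D(v)+\frac4\kappa\mathcal D(\lambda). \tag{20}$$

Since $\nabla A=z^n(1-z^n)/n$, we have $\sum_k(\nabla Av)_k^2\le\mathcal D(v)$. Also $\nabla y=(2-A)\nabla Av+\frac{16}\kappa\nabla S\lambda$. Hence

$$\sum_k(\nabla y_k)^2\le18\,\mathcal D(v)+\frac{2048}{\kappa^2}\mathcal D(\lambda),$$

which proves (20) and thus (18).

Insert (18) into (17) and sum over the units with weights $\omega_j$. By (2), the terms $n$ contribute at most $4$. By (2), (3) and Lemma 4, the boundary terms contribute at most $C\rho$. The terms in $\xi$ contribute at most $CT\rho^2/\tau^2=C\eta^2T$.

**(b)** Since $\sum_j\omega_ju_j=m$, Lemma 3 and summation by parts give

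$$\sum_k\langle\lambda_k,y_k-u\rangle=\sum_k\lambda_k^\circ I_k+\langle e_K,y_K-u\rangle-\sum_k\langle e_{k-1},\nabla y_k\rangle.$$

The first term is nonpositive, because $\sum_kQ_kI_k\ge Q_K^2/2$. The second is at most $C$ by Lemmas 3–4 and (6). By Cauchy–Schwarz and Lemma 3, the third is at most

$$\sqrt2\,C_0\beta\sum_k\|\nabla y_k\|^2\le\frac\kappa{512}\sum_k\|\nabla y_k\|^2.\qquad\square$$
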